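# Short Horizons Condition, Long Horizons Spike: The Sampling Law of Receding-Horizon Flow Control

Claude

*Autonomous unpublished manuscript*

## Abstract

ConicFlow (Khalafi et al., 2026) imposes a hard constraint on a flow matching sampler by optimizing $H$ of its $N$ steps at a time and predicting the rest with the flow map. Its analysis counts $H<N$ as a source of error. We ask which horizon produces the right *distribution*, and find the opposite ordering. For Gaussian data and a generic linear constraint, every increase in $H$ lowers the control energy and raises the KL divergence from the model's conditional law, which $H=1$ samples exactly. We bound this bias from both sides and locate a sharp cutoff in total variation. For nonlinear flows and arbitrary closed constraint sets, short horizons select the nearest feasible noise seed up to a factor $1+O(H^2/N^2)$, with dimension-free constants. The full-horizon optimum can instead satisfy a constraint while barely changing the sample. For a Brownian-like path on $d$ grid points with a prescribed waypoint, it returns the unconditioned path plus a spike as $d\to\infty$. Terminal rollout recovers the conditional law when $H/N$ is below $2/\log d$, and becomes singular to it above this threshold.

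## 1 Introduction

A pretrained flow matching model can be made to satisfy a hard constraint by adding a control to its velocity field $b_t$. Many controls achieve this. A growing line of work selects the one of least energy, on the grounds that a small intervention should leave the sample close to the data (Wang et al., 2025; Li et al., 2025; Gao et al., 2026). Appendix A discusses this literature. With $N$ Euler steps, $\Delta t=1/N$, $t_k=k\Delta t$ and a feasible set $\mathcal C$, the problem is

$$
\min_u\ \mathcal E(u):=\sum_{k=0}^{N-1}\Delta t\,\|u_k\|^2
\quad\text{s.t.}\quad x_{k+1}=x_k+\Delta t\,(b_{t_k}(x_k)+u_k),\quad x_N\in\mathcal C .
\tag{P-D}
$$

Khalafi et al. (2026) approximate (P-D) by *terminal rollout*. Each step optimizes the next $H$ controls and requires the uncontrolled continuation to end in $\mathcal C$. For affine flows and convex constraints, they show that the resulting objective is within $O((N-H)/N)$ of optimal. By that measure one should take $H$ as large as one can afford.

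A sampler, however, is judged by the law of its output, and the natural target is the model's own law conditioned on the constraint. Terminal rollout gives one feasible sampler for each $H$, so it raises a question that (P-D) alone does not:

> As the horizon grows from $1$ to $N$, does the output law approach the conditional law or move away from it?

We make four contributions.

1. **Failure of the full-horizon optimum.** For a class of nonlinear flows whose data have a Gaussian component with covariance $\Sigma$, shifting the output by $v$ costs energy $O(v^\top\Sigma^{-1/2}v)$. Gaussian likelihood charges $v^\top\Sigma^{-1}v$ for the same shift. As a result, a pointwise constraint can be met by a spike of vanishing energy (Theorem 1).
2. **Short horizons project the seed.** For nonlinear flows and nonconvex constraints, terminal rollout finds a nearly nearest feasible seed (Theorem 2). For Gaussian data and any number of linear constraints, it samples the conditional law with Wasserstein error $O(H^2/N^2)$.
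3. **A monotone trade-off.** For Gaussian data and one linear constraint, energy decreases and divergence increases with every increment of $H$ (Theorem 3).
4. **Two-sided bounds and a cutoff.** The quadratic rate is sharp, and the total variation error jumps from $0$ to $1$ at an explicit horizon (Theorem 4).

**Preliminaries on flow matching.** Let $Y\in\mathbb R^d$ follow the data law, let $Z\sim\mathcal N(0,I)$ be independent of it, and let $\rho_t$ be the density of $Y_t=(1-t)Z+tY$. We use the exact flow matching field $b_t(x)=\mathbb E[Y-Z\mid Y_t=x]$ (Lipman et al., 2023). Write $\Gamma_t(x)=\operatorname{Cov}(Y\mid Y_t=x)$. For $t<1$, differentiating the Gaussian kernel gives the standard identities

$$
\nabla b_t=-\frac{I}{1-t}+\frac{t\,\Gamma_t}{(1-t)^3},
\qquad
I-t\nabla b_t=-(1-t)\nabla^2\log\rho_t .
\tag{1}
$$

The Euler step is $F_k(x)=x+\Delta t\,b_{t_k}(x)$, and the discrete flow map is $X_{j,k}=F_{k-1}\circ\cdots\circ F_j$. The uncontrolled sampler is $T=X_{0,N}$. We always take $N\ge2$.

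## 2 Problem Formulation

**Terminal rollout.** Let $\mathcal C$ be closed, and suppose that the set of *feasible seeds* $\mathcal K:=T^{-1}(\mathcal C)$ is nonempty. At step $j$, put $H_j=\min\{H,N-j\}$ and solve

$$
\min_{x_{j+1},\dots,x_{j+H_j}}\ \sum_{k=j}^{j+H_j-1}\|x_{k+1}-F_k(x_k)\|^2
\quad\text{s.t.}\quad X_{j+H_j,N}(x_{j+H_j})\in\mathcal C .
\tag{RH-T}
$$

The first state of a global minimizer is executed, and the window moves forward. This is the formulation of Khalafi et al. (2026) with zero reward, the case used in their constrained experiments. Minimizers exist by coercivity, and our results hold for any choice among them. For $H=N$, the principle of optimality shows that the executed path solves (P-D).

**Output laws.** Let $y_H\in\mathcal C$ be the output at horizon $H$, and let $\mathcal E_H$ be the energy spent. Let $y_0=T(x_0)$ be the uncontrolled output. For $x_0\sim\mathcal N(0,I)$, denote their laws by $P_H$ and $P_0$. When the data are Gaussian and $\mathcal C$ is affine, $P^\star$ denotes the Gaussian law $P_0$ conditioned on $\mathcal C$. Comparing with $P^\star$ separates the effect of the horizon from the Euler error of the base sampler. We write

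$$\varepsilon:=H/N .$$

**Assumption 1 (Bounded expansion).** There is $\Lambda\ge1$ such that $\Gamma_t(x)\preceq\Lambda I$ and $\nabla^2\log\rho_t(x)\preceq\Lambda I$ for all $t<1$ and all $x$.

**Assumption 2 (Gaussian component).** $Y=U+\Sigma^{1/2}Z'$, where $0\prec\Sigma\preceq I$ and $Z'\sim\mathcal N(0,I)$ is independent of $U$.

Both assumptions hold for every mixture with $\|\Sigma^{-1}U\|\le R$, with $\Lambda=1+4R^2$ (Appendix B.1). By *Gaussian data* we mean the case $U=0$, where $\Lambda=1$. Throughout, $C$ is a constant that depends only on $\Lambda$ and may change from line to line. It does not depend on $d$, $N$, $H$ or the smallest eigenvalue of $\Sigma$.

## 3 Theoretical Analysis

We first describe long and short horizons for nonlinear flows. We then compare all horizons in the Gaussian case. Proofs are in Appendix B.

### 3.1 Bounding the Full-Horizon Energy

**Theorem 1 (Cost of a shift).** *Let Assumptions 1 and 2 hold. For every seed $x_0$ and every $N$,*

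$$
\mathcal E_N\le(\pi+2\Lambda^2)\min_{y\in\mathcal C}\,(y-y_0)^\top\Sigma^{-1/2}(y-y_0).
$$

*Moreover, every control $u$ satisfies $\|x_N-y_0\|^2\le e^{8\Lambda}\mathcal E(u)$. In particular, if $\mathcal C=\{a^\top y=c\}$, then*

$$
\mathcal E_N+\|y_N-y_0\|^2\le C\,\frac{(c-a^\top y_0)^2}{a^\top\Sigma^{1/2}a}.
\tag{2}
$$

For Gaussian data, the statistical scale of this constraint is set by $a^\top\Sigma a$. That quantity can stay bounded while $a^\top\Sigma^{1/2}a$ diverges. The constraint then remains informative, but the optimal control meets it with a vanishing change to the sample. Section 4 gives a natural example.

### 3.2 Convergence to the Nearest Feasible Seed

Let $D:=\operatorname{dist}(x_0,\mathcal K)$.

**Theorem 2 (Short horizons).** *Let Assumption 1 hold. If $H=1$, then $y_1=T(z)$ for a point $z\in\mathcal K$ nearest to $x_0$. For every $H\le N/4$, there is $z\in\mathcal K$ with*

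$$
\|z-x_0\|\le(1+C\varepsilon^2)\,D,
\qquad
\|y_H-T(z)\|\le Ce^{-1/(8\varepsilon)}D .
$$

*If $\mathcal K$ is convex, with Euclidean projection $\Pi$, then also $\|y_H-T(\Pi x_0)\|\le C\varepsilon^2D$.*

Up to an exponentially small error, the output is therefore an *uncontrolled* sample from a nearly closest feasible seed. The first two bounds need no convexity, smoothness or constraint qualification for $\mathcal C$.

Projecting a standard Gaussian onto an affine subspace produces its conditional law on that subspace. This is Matheron's rule (see Wilson et al., 2021), and it turns Theorem 2 into a sampling guarantee.

**Corollary 1 (Conditional sampling).** *For Gaussian data and $\mathcal C=\{Ay=c\}$, with $A$ of full row rank $m$, we have $P_1=P^\star$. For $H\le N/4$,*

$$
\mathcal W_2(P_H,P^\star)\le C\varepsilon^2\big(m+c^\top(AT^2A^\top)^{-1}c\big)^{1/2}.
$$

Here $T$ is a symmetric positive definite matrix, and $P_0=\mathcal N(0,T^2)$.

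### 3.3 Comparing All Horizons

In this subsection the data are Gaussian and $\mathcal C=\{a^\top y=c\}$ with $a\ne0$. Define

$$
\alpha=\frac{Ta}{\|Ta\|},\qquad
\bar c=\frac{c}{\|Ta\|},\qquad
\varsigma=\|\Sigma\alpha-(\alpha^\top\Sigma\alpha)\alpha\| .
$$

Then $\mathcal K=\{\alpha^\top z=\bar c\}$. Since $T$ is an invertible function of $\Sigma$, we have $\varsigma=0$ exactly when $a$ is an eigenvector of $\Sigma$.

**Lemma 1 (Output law).** *There is a vector $B_H\perp\alpha$, independent of $x_0$ and $c$, such that*

$$T^{-1}y_H=x_0+(\bar c-\alpha^\top x_0)(\alpha+B_H).$$

*Put $\beta_H=\|B_H\|$. The KL divergence and total variation distance between $P_H$ and $P^\star$ equal those between $\mathcal N(\bar c\beta_H,1+\beta_H^2)$ and $\mathcal N(0,1)$. In particular,*

$$
\mathrm{KL}(P_H\|P^\star)=\tfrac12\big[(1+\bar c^2)\beta_H^2-\log(1+\beta_H^2)\big].
$$

**Theorem 3 (Monotone trade-off).** *For every seed with $y_0\notin\mathcal C$,*

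$$\mathcal E_1>\mathcal E_2>\cdots>\mathcal E_N .$$

*If $a$ is not an eigenvector of $\Sigma$, then*

$$0=\mathrm{KL}(P_1\|P^\star)<\mathrm{KL}(P_2\|P^\star)<\cdots<\mathrm{KL}(P_N\|P^\star).$$

The control objective and the sampling error thus rank the horizons in exactly opposite orders. The next result measures how much of the full-horizon bias $\beta_N$ survives truncation.

**Theorem 4 (Two-sided bound and cutoff).** *Let $2\le H\le N/2$ and $\theta=(1-1/H)^{N-H}$. For a universal constant $C$,*

$$
C^{-1}\big(\varsigma\varepsilon^2+\theta\beta_N\big)\le\beta_H\le C\big(\varsigma\varepsilon^2+\varepsilon^{-3}\theta\beta_N\big).
$$

*Consequently, along any sequence of such problems with $H\to\infty$, $\beta_N\to\infty$ and $\bar c$ bounded,*

$$
\mathrm{TV}(P_H,P^\star)\to
\begin{cases}
0&\text{if }\limsup\ \varepsilon\log\beta_N<1,\\
1&\text{if }\liminf\ \varepsilon\log\beta_N>1.
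\end{cases}
$$

Each window plans to remove the entire residual but executes only about a $1/H$ share of its plan. The residual therefore decays geometrically. Most of it is removed early, when the flow is nearly isotropic, and this gives the term $\varsigma\varepsilon^2$. A fraction of roughly $\theta$ reaches the last window, where it is corrected much as (P-D) would correct it. The lower bound also shows that the exponent $2$ in Corollary 1 cannot be improved.

**Remark 1 (Inequality constraints).** For the half-space $\{a^\top y\ge c\}$, the residual never changes sign. On every seed whose uncontrolled output is infeasible, the executed path is the same as for the hyperplane. The energy ordering and the displacement $B_H$ therefore also describe this strictly feasible problem.

## 4 Example: A Path Through a Waypoint

Let $d=2n+1\ge3$. Represent a periodic path $\psi$ by $y_i=\psi(i/d)/\sqrt d$, so that $\|y\|$ is its discrete $L^2$ norm. Take Gaussian data whose covariance is circulant, with eigenvalues $(1+k^2)^{-1}$ for $|k|\le n$. This discretizes a periodic Ornstein–Uhlenbeck process, whose paths are locally Brownian. Impose the waypoint $\psi(0)=c$, with $c\ne0$ fixed.

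**Corollary 2 (Waypoint).** *The following hold with a universal constant $C$.*

1. *For every $N$, we have $\mathbb E\,\mathcal E_N+\mathcal W_2^2(P_N,P_0)\le C(1+c^2)/\log d$, whereas $\mathcal W_2(P^\star,P_0)\ge|c|/64$.*
2. *Any controller whose output law is within $|c|/128$ of $P^\star$ in $\mathcal W_2$ has expected energy at least $c^2/C$.*
3. *For every $d$ and every $H\le N/4$, we have $\mathcal W_2(P_H,P^\star)\le C(1+|c|)\varepsilon^2$.*
4. *Let $H=\lceil\kappa N/\log d\rceil$, and send first $N\to\infty$ and then $d\to\infty$. Then $\mathrm{TV}(P_H,P^\star)\to0$ if $0<\kappa<2$, and $\mathrm{TV}(P_H,P^\star)\to1$ if $\kappa>2$.*

Conditioning bends the whole path, in the direction $\Sigma a$. In the continuous-time limit, the optimal control moves it in the direction $\Sigma^{1/2}a$, which is a logarithmic spike at the waypoint.

By items 1 and 2, approximate conditioning requires $\Omega(\log d)$ times the optimal energy. At high resolution, *every* constant-factor approximation to (P-D) therefore fails to condition. Terminal rollout with a short horizon succeeds because it is far from optimal.

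## 5 Conclusion

The horizon of terminal rollout changes what is sampled. Short horizons approximately project the noise seed, which for Gaussian data and linear constraints amounts to conditioning. Longer horizons save energy by using directions of low data variance, and the full-horizon optimum can leave a sample essentially unconditioned. Lower control energy should therefore not be taken, by itself, as evidence of better constrained samples.

Our results concern the exact flow matching field, exactly solved windows and zero reward. The constants depend on the scale of the data through $\Lambda$. For non-Gaussian data or inequality constraints, Theorem 2 identifies the short-horizon output, but the nearest-seed law is generally not the conditional law.

## Appendix A: Related Work

**Receding-horizon guidance.** HardFlow (Li et al., 2025), MPC-Flow (Webber et al., 2026) and ConicFlow (Khalafi et al., 2026) analyze their schemes against the full-horizon control problem. We keep the scheme of the last paper and use the conditional law as the benchmark. Webber et al. report that their one-step variant outperforms full-horizon baselines in image restoration. Their setting differs from ours, and we do not claim to explain that observation.

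**Laws of controlled flows.** The closest distributional result is due to Huang et al. (2026). For isotropic Gaussian data with standard deviation $\sigma$ and a quadratic reward, they compute the laws of greedy guidance and optimal control, and show that both differ from the reward tilt. Their factor $\pi\sigma$ is the scalar form of the square root in Theorem 1. Dandapanthula and Boffi (2026) compute the law of flow map guidance for general Gaussian targets.

Gao et al. (2026) express control energy in a frame that moves with the flow, as we also do. They identify the limiting optimal law as a generalized Wasserstein projection. To our knowledge, none of these works describes the output law as a function of the horizon. The bias in Theorem 3 vanishes for isotropic data.

**Energy and divergence.** Wang et al. (2025) motivate the energy penalty through upper bounds on KL divergence. Theorem 1 implies that no bound of the form $\mathrm{KL}\le C\,\mathbb E\,\mathcal E$ between output laws can hold uniformly in $\Sigma$. For Gaussian data, a translation by $v$ costs $O(v^\top\Sigma^{-1/2}v)$ and has divergence at least $\frac12v^\top\Sigma^{-1}v$.

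**Optimization in noise space.** D-Flow (Ben-Hamu et al., 2024) optimizes the seed and explains its implicit bias through the posterior covariance in (1). Exact Gaussian conditioning by projection or optimization is classical (Bardsley et al., 2014; Wilson et al., 2021). Our case $H=1$ reduces to that fact. The new content is the behavior for $H>1$.

**Other antecedents.** Spikes caused by a regularizer too weak to control point values are familiar from Laplacian learning (Nadler et al., 2009). Reusing the tail of a plan in the next window is standard in predictive control (Mayne et al., 2000), and Khalafi et al. use it for (RH-T). Lemma 2 refines this step by also slowing the tail down.

## Appendix B: Proofs

### B.1 Preliminary Estimates

Write $w_k=\Delta t\,u_k=x_{k+1}-F_k(x_k)$ for the *kick* at step $k$. Under Assumption 1,

$$-(1-t)^{-1}I\preceq\nabla b_t\preceq4\Lambda I .$$

For the upper bound, use the first identity in (1) when $t\le1/2$ and the second when $t\ge1/2$. Hence $\nabla F_k$ is symmetric with $0\preceq\nabla F_k\preceq(1+4\Lambda\Delta t)I$, and every $X_{j,k}$ is $e^{4\Lambda}$-Lipschitz. Telescoping $X_{k,N}(x_k)$ gives

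$$
\|x_N-X_{j,N}(x_j)\|\le e^{4\Lambda}\sum_{k\ge j}\|w_k\|.
\tag{3}
$$

Under Assumption 2, put $S_t=(1-t)^2I+t^2\Sigma$, so that $S_t\succeq\Sigma/2$. Let $Q_t=\operatorname{Cov}(U\mid Y_t=x)$. Given $U$, the vector $Y_t$ has law $\mathcal N(tU,S_t)$. Therefore

$$
\nabla^2\log\rho_t=-S_t^{-1}+t^2S_t^{-1}Q_tS_t^{-1},
\qquad
\Gamma_t=(1-t)^2\Sigma S_t^{-1}+(1-t)^4S_t^{-1}Q_tS_t^{-1}.
\tag{4}
$$

If $\|\Sigma^{-1}U\|\le R$, then $Q_t\preceq R^2\Sigma^2$. The two matrices in (4) are then at most $4R^2I$ and $(1+R^2)I$, which verifies Assumption 1.

Finally, the substitution $\tau=t/(1-t)$ gives

$$
\int_0^1S_t^{-1}\,dt=\int_0^\infty(I+\tau^2\Sigma)^{-1}d\tau=\frac\pi2\,\Sigma^{-1/2}.
\tag{5}
$$

### B.2 Proof of Theorem 1

Fix $y\in\mathcal C$ and put $v=y-y_0$. Let $\bar x_k$ be the uncontrolled path. The path $x_k=\bar x_k+t_kv$ starts at $x_0$ and ends at $y$. By (1), its control is

$$
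u_k=v-\big[b_{t_k}(\bar x_k+t_kv)-b_{t_k}(\bar x_k)\big]=(1-t_k)M_kv,
$$

where $M_k=-\int_0^1\nabla^2\log\rho_{t_k}(\bar x_k+s\,t_kv)\,ds$. Assumption 1 and (4) give

$$-\Lambda I\preceq M_k\preceq S_{t_k}^{-1}\preceq(1-t_k)^{-2}I .$$

Every number $m\in[-\Lambda,(1-t_k)^{-2}]$ satisfies $(1-t_k)^2m^2\le m+2\Lambda^2$, as one checks separately for $m\ge0$ and $m<0$. Applying this to the eigenvalues of $M_k$ yields

$$\|u_k\|^2\le v^\top S_{t_k}^{-1}v+2\Lambda^2\|v\|^2 .$$

Each eigenvalue of $S_t$ is convex in $t$, and $S_1=\Sigma\preceq2S_{t_k}$. Hence $S_t\preceq2S_{t_k}$ for $t\ge t_k$, and (5) gives $\sum_k\Delta t\,S_{t_k}^{-1}\preceq\pi\Sigma^{-1/2}$. Since $\|v\|^2\le v^\top\Sigma^{-1/2}v$, the first claim follows.

The second claim is (3) with $j=0$, followed by Cauchy–Schwarz. For (2), the minimum of $v^\top\Sigma^{-1/2}v$ subject to $a^\top v=\delta$ is $\delta^2/(a^\top\Sigma^{1/2}a)$. ∎

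### B.3 Proof of Theorem 2 and Corollary 1

**Proof strategy.** We first show that the optimal window cost decays geometrically, so nearly all steering happens in the first $O(H)$ steps. After rescaling, the flow on those steps is an isometry up to $O(\varepsilon^2)$. A potential function then bounds the total distance traveled by the seed. Both the decay and the potential estimate rest on the following lemma.

**Lemma 2 (Slowing down a plan).** *Let $G_1,\dots,G_H$ be $L$-Lipschitz maps with $L\ge1$. Let $\omega_i>0$ and $A_i=\omega_1+\dots+\omega_i$, and assume $A_i/\omega_i\le A_H/\omega_H$ for all $i$. Suppose $\xi_i=G_i(\xi_{i-1})+w_i$ for $1\le i\le H$, with $w_H=0$. Then some path $\xi'_i=G_i(\xi'_{i-1})+w'_i$ has the same endpoints and satisfies*

$$
A_H\sum_{i=1}^H\frac{\|w_i'\|^2}{\omega_i}\le L^2A_{H-1}\sum_{i=1}^{H-1}\frac{\|w_i\|^2}{\omega_i}.
$$

*Proof.* Set $p_i=w_i/\omega_i$ and $r_i=\omega_HA_i/A_H\in[0,\omega_i]$, with $p_0=0$ and $r_0=A_0=0$. Define $\xi'_i=\xi_i-r_ip_i$. The endpoints are unchanged because $p_0=p_H=0$. We have

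$$w_i'=G_i(\xi_{i-1})-G_i(\xi'_{i-1})+(\omega_i-r_i)p_i,$$

so $\|w_i'\|\le L\big(r_{i-1}\|p_{i-1}\|+(\omega_i-r_i)\|p_i\|\big)$. The two coefficients sum to $\omega_iA_{H-1}/A_H$. By Cauchy–Schwarz,

$$
\frac{\|w_i'\|^2}{\omega_i}\le L^2\frac{A_{H-1}}{A_H}\Big(r_{i-1}\|p_{i-1}\|^2+(\omega_i-r_i)\|p_i\|^2\Big).
$$

Summing over $i$ proves the lemma. ∎

Consider first $H=1$. Here $F_0(z)=(1-\Delta t)z+\Delta t\,\mathbb EY$, so the first window minimizes $(1-\Delta t)^2\|z-x_0\|^2$ over $z\in\mathcal K$. All later kicks vanish. From now on, let $H\le N/4$.

**Step 1: Geometric decay.** Let $V_j$ be the optimal value of (RH-T) at the executed state $x_j$, with $V_N=0$, and let $w_j$ be the executed kick. The tail of the plan at step $j$, padded with a zero kick if necessary, is feasible at step $j+1$. Hence $V_{j+1}\le V_j-\|w_j\|^2$, and $\sum_{k\ge j}\|w_k\|^2\le V_j$.

If $j+H<N$, apply Lemma 2 to the padded tail, with unit weights and the maps $F_{j+1},\dots,F_{j+H}$. This gives

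$$V_{j+1}\le(1+4\Lambda\Delta t)^2(1-1/H)\,V_j .$$

Let $z^\circ\in\mathcal K$ be nearest to $x_0$. The path $X_{0,k}\big(x_0+\frac kH(z^\circ-x_0)\big)$, $0\le k\le H$, is feasible for the first window. Its kicks have norm at most $e^{4\Lambda}D/H$, so $HV_0\le e^{8\Lambda}D^2$. It follows that, for $j\le N-H$,

$$
\sqrt{HV_j}\le CDe^{-j/(2H)},
\qquad
\sum_{k\ge j}\|w_k\|\le CDe^{-j/(2H)} .
\tag{6}
$$

For the second bound, cover $\{j,\dots,N-1\}$ by blocks of length $H$ starting at $j,j+H,\dots$, with a final block starting at $N-H$. By Cauchy–Schwarz, a block starting at $i$ contributes at most $\sqrt{HV_i}$.

**Step 2: Seed coordinates.** Put $J=\lceil N/4\rceil$. We use only states with index at most $J+H\le3N/4$. Define

$$
\zeta_k=\frac{x_k}{1-t_k},\qquad
G_k(\zeta)=\frac{F_k((1-t_k)\zeta)}{1-t_{k+1}},\qquad
\tilde w_k=\frac{w_k}{1-t_{k+1}},\qquad
\omega_k=\frac1{(1-t_{k+1})^2}\le16 .
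$$

Then $\zeta_{k+1}=G_k(\zeta_k)+\tilde w_k$ and $\|w_k\|^2=\|\tilde w_k\|^2/\omega_k$. By (1),

$$
I\preceq\nabla G_k=I+\frac{t_k\Delta t\;\Gamma_{t_k}}{(1-t_k)^2(1-t_{k+1})}\preceq(1+64\Lambda t_k\Delta t)I .
\tag{7}
$$

Each $G_k$ is thus the gradient of a strongly convex function. Hence $\Phi_k=G_{k-1}\circ\cdots\circ G_0$ is a diffeomorphism. It is $e^{32\Lambda t_k^2}$-Lipschitz, and its inverse is $1$-Lipschitz.

Call $z_k=\Phi_k^{-1}(\zeta_k)$ the *seed* of $x_k$. Then $z_0=x_0$ and $X_{k,N}(x_k)=T(z_k)$. Along any path, $\|z_{k+1}-z_k\|\le\|\tilde w_k\|$. A plan is feasible exactly when its last seed lies in $\mathcal K$.

**Step 3: Length of the seed path.** For $j\le J$, set

$$\Omega_j=\sum_{k=j}^{j+H-1}\omega_k,\qquad\Psi_j=\sqrt{\Omega_jV_j}.$$

Cauchy–Schwarz along the optimal plan gives $\operatorname{dist}(z_j,\mathcal K)\le\Psi_j$, and (6) gives $\Psi_j\le CDe^{-j/(2H)}$. Moving the seed along the segment from $x_0$ to $z^\circ$, in increments of length $\omega_kD/\Omega_0$, shows that $\Psi_0\le e^{32\Lambda\varepsilon^2}D$.

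Fix $j<J$. We check that the weights $\omega_{j+1},\dots,\omega_{j+H}$ satisfy the hypothesis of Lemma 2. Let $A_i$ be their partial sums. The weights increase, so $A_i/\omega_{j+i}\le H$. For $k<j+H$ we have $t_{k+1}\le1/2$, and therefore

$$1-\frac{\omega_k}{\omega_{k+1}}\le\frac{2\Delta t}{1-t_{k+1}}\le\frac4N\le\frac1H .$$

Consequently, for $1\le i<H$,

$$
\frac{A_{i+1}}{\omega_{j+i+1}}-\frac{A_i}{\omega_{j+i}}
=1-\frac{A_i}{\omega_{j+i}}\Big(1-\frac{\omega_{j+i}}{\omega_{j+i+1}}\Big)\ge0 .
$$

Apply Lemma 2 to the padded tail, with $L_j=1+64\Lambda t_{j+H}\Delta t$. Together with Cauchy–Schwarz, it gives

$$
\Psi_{j+1}\le L_j\sqrt{(\Omega_j-\omega_j)(V_j-\|w_j\|^2)}\le L_j\big(\Psi_j-\|\tilde w_j\|\big).
$$

Hence $\|\tilde w_j\|+\Psi_{j+1}\le\Psi_j+(L_j-1)\Psi_j$. Summing over $j<J$,

$$
\sum_{j<J}\|\tilde w_j\|+\Psi_J
\le\Psi_0+CD\sum_{j\ge0}\frac{j+H}{N^2}e^{-j/(2H)}
\le(1+C\varepsilon^2)D .
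$$

Let $z\in\mathcal K$ be nearest to $z_J$. The last display gives $\|z-x_0\|\le(1+C\varepsilon^2)D$. By (3), (6) and $J\ge N/4$,

$$
\|y_H-T(z)\|\le e^{4\Lambda}\Big(\sum_{k\ge J}\|w_k\|+\Psi_J\Big)\le CDe^{-1/(8\varepsilon)} .
$$

**Step 4: Convex feasible seeds.** Suppose $\mathcal K$ is convex, and fix $j<J$. Let $\hat\zeta_k$ and $\hat z_k$ be the planned states and seeds in window $j$. Put $z^*=\hat z_{j+H}$ and $p_k=(\hat\zeta_{k+1}-G_k(\hat\zeta_k))/\omega_k$.

Stationarity in the interior states gives $p_{k-1}=\nabla G_k(\hat\zeta_k)p_k$ for $j<k<j+H$. Optimality in $z^*$ shows that

$$n:=\nabla\Phi_{j+H}(z^*)^\top p_{j+H-1}$$

satisfies $\langle n,z'-z^*\rangle\ge0$ for all $z'\in\mathcal K$. Equivalently, $z^*=\Pi(z^*-\Omega_jn)$.

Let $\eta=t_{j+H}^2$. By (7), any product of Jacobians of distinct maps $G_k$ with $k<j+H$ is within $C\eta$ of $I$, and so is its inverse. Thus $\|p_k-n\|\le C\eta\|n\|$ and $\|n\|\le C\|p_j\|$. Integrating $\nabla\Phi_{k+1}^{-1}$ along each planned kick gives

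$$
\|\hat z_{k+1}-\hat z_k-\omega_kn\|\le C\eta\,\omega_k\|n\| .
\tag{8}
$$

Summing (8) yields $\|z^*-\Omega_jn-z_j\|\le C\eta\Omega_j\|n\|$. Since $\Pi$ is $1$-Lipschitz, the same bound holds for $\|z^*-\Pi z_j\|$. Therefore

$$\|\Pi z_j-z_j-\Omega_jn\|\le C\eta\,\Omega_j\|n\| .$$

Combine this with (8) at $k=j$. The executed seed $z_{j+1}$ lies within $C\eta\omega_j\|n\|\le C\eta\|w_j\|$ of the point $z_j+\frac{\omega_j}{\Omega_j}(\Pi z_j-z_j)$. That point projects to $\Pi z_j$, so

$$\|\Pi z_{j+1}-\Pi z_j\|\le Ct_{j+H}^2\|w_j\| .$$

Sum over the blocks $iH\le j<(i+1)H$ and use (6). Since $z=\Pi z_J$,

$$\|z-\Pi x_0\|\le C\varepsilon^2D\sum_{i\ge0}(i+2)^2e^{-i/2}\le C\varepsilon^2D .$$

The last claim of Theorem 2 follows because $T$ is $e^{4\Lambda}$-Lipschitz and $e^{-1/(8\varepsilon)}\le C\varepsilon^2$.

For Corollary 1, $\mathcal K=\{ATz=c\}$ is affine, and $T(\Pi x_0)$ has law $P^\star$. Couple it to $y_H$ through $x_0$, and use $\mathbb ED^2=m+c^\top(AT^2A^\top)^{-1}c$. ∎

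### B.4 Proof of Lemma 1 and Theorem 3

**Proof strategy.** We describe each horizon by a probability distribution on the steps, recording when the residual is removed. Increasing $H$ delays this distribution in the stochastic order. Both monotonicity statements follow from that one comparison.

**Step 1: Solving the windows.** For Gaussian data, $b_t(x)=(t\Sigma-(1-t)I)S_t^{-1}x$. Hence $F_k=f_k(\Sigma)$, where

$$
f_k(s)=\frac{(1-t_k)(1-t_{k+1})+t_kt_{k+1}s}{(1-t_k)^2+t_k^2s},
\qquad
f_k'(s)=\frac{t_k(1-t_k)\Delta t}{\big((1-t_k)^2+t_k^2s\big)^2}.
\tag{9}
$$

All $f_k$ are positive on $(0,1]$. The function $f_0$ is constant, and the others are strictly increasing. Define

$$
g_k(s)=\prod_{i\le k}f_i(s)^{-2},\qquad
\gamma_k=\alpha^\top g_k(\Sigma)\alpha,\qquad
W_j=\sum_{k=j}^{j+H_j-1}\gamma_k .
$$

In the seed coordinates $z_k=X_{0,k}^{-1}x_k$, an increment $\Delta z$ at step $k$ costs $\Delta z^\top g_k(\Sigma)^{-1}\Delta z$. By Lagrange multipliers, window $j$ plans the increments $(\bar c-\alpha^\top z_j)\,g_k(\Sigma)\alpha/W_j$.

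Let $\delta=\bar c-\alpha^\top x_0$. The residual at step $j$ is then $\chi_j\delta$, where

$$\chi_j=\prod_{i<j}\Big(1-\frac{\gamma_i}{W_i}\Big),\qquad\chi_0=1,\quad\chi_N=0 .$$

Set

$$
\mu_k=\frac{\chi_k}{W_k},\qquad
\nu_k=\chi_k-\chi_{k+1}=\gamma_k\mu_k,\qquad
v_k=\frac{g_k(\Sigma)\alpha}{\gamma_k}-\alpha .
$$

The $\nu_k$ form a probability vector. The $v_k$ are orthogonal to $\alpha$ and do not depend on $H$. Summing the executed increments and their costs gives

$$
z_N=x_0+\delta(\alpha+B_H),\qquad
B_H=\sum_k\nu_kv_k,\qquad
\mathcal E_H=N\delta^2\sum_k\gamma_k\mu_k^2 .
\tag{10}
$$

The variable $\delta\sim\mathcal N(\bar c,1)$ is independent of the component of $x_0$ orthogonal to $\alpha$. On $\alpha^\perp$, the seed $z_N$ therefore has law $\mathcal N(\bar cB_H,I+B_HB_H^\top)$, while the conditional law is $\mathcal N(0,I)$. These differ only along $B_H$, which proves Lemma 1.

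**Step 2: Two monotone quantities.** First,

$$
\mu_{k+1}=\mu_k\,\frac{W_k-\gamma_k}{W_{k+1}}\le\mu_k,
\tag{11}
$$

with equality for $k\ge N-H$.

Second, $\langle v_k,v_l\rangle$ is nondecreasing in each index. To see this, let $s$ be a random eigenvalue of $\Sigma$, chosen with probabilities equal to the squared coordinates of $\alpha$ in an eigenbasis. Put $\phi_k=g_k(s)/\gamma_k$. Then $\mathbb E\phi_k=1$ and $\langle v_k,v_l\rangle=\mathbb E[\phi_k\phi_l]-1$.

By (9), both $\phi_{k+1}/\phi_k$ and $\phi_l$ are nonincreasing in $s$. They therefore have nonnegative covariance under the law with density $\phi_k$. This says that $\mathbb E[\phi_{k+1}\phi_l]\ge\mathbb E[\phi_k\phi_l]$, as claimed. Since $v_0=0$, all the inner products $\langle v_k,v_l\rangle$ are also nonnegative.

**Step 3: Increasing the horizon.** Let primes refer to horizon $H+1\le N$. We have $W_k'\ge W_k$, strictly for $k=0$. Hence $\chi'_k\ge\chi_k$, strictly for $k=1$. For any sequence $(\psi_k)$, summation by parts gives

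$$
\sum_k(\nu_k'-\nu_k)\psi_k=\sum_{k=1}^{N-1}(\chi'_k-\chi_k)(\psi_k-\psi_{k-1}).
\tag{12}
$$

For the energy, (11) and (12) give

$$
\sum_k\gamma_k\mu_k^2-\sum_k\gamma_k\mu_k'^2
=\sum_k\gamma_k(\mu_k-\mu_k')^2-2\sum_k(\nu_k'-\nu_k)\mu_k'
\ge\gamma_0(\mu_0-\mu_0')^2>0 .
$$

For the bias, take $\psi_k=\langle v_k,B_H+B_{H+1}\rangle$. This sequence is nondecreasing by Step 2, and $\psi_0=0$. Thus

$$
\beta_{H+1}^2-\beta_H^2=\sum_k(\nu'_k-\nu_k)\psi_k\ge(\chi_1'-\chi_1)\,\nu_1'\,\|v_1\|^2 .
$$

Here $\nu_1'>0$. If $\varsigma>0$, then $s$ is not constant, and $v_1\ne0$ because $g_1$ is strictly decreasing. Finally, $B_1=v_0=0$, and the divergence in Lemma 1 is strictly increasing in $\beta_H$. ∎

### B.5 Proof of Theorem 4

We keep the notation of Appendix B.4. Note that $\varsigma^2=\operatorname{Var}(s)$.

**Step 1: Decay of the residual.** By (9), for $s\in[0,1]$,

$$\frac{1-t_{k+1}}{1-t_k}=f_k(0)\le f_k(s)\le f_k(1)\le1+\Delta t .$$

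Hence, for $k<l\le N-1$,

$$
\gamma_l\ge e^{-2(l-k)/N}\gamma_k,
\qquad
\gamma_k\ge\Big(\frac{1-t_{l+1}}{1-t_{k+1}}\Big)^2\gamma_l .
\tag{13}
$$

Let $k<N-H$. The first inequality, with $e^{2\varepsilon}\le1+4\varepsilon$, gives

$$1-\frac{\gamma_k}{W_k}\ge\frac{H-1}{H-1+e^{2\varepsilon}}\ge\frac{1-1/H}{1+4/N}.$$

The second gives

$$
1-\frac{\gamma_k}{W_k}\le1-\frac1H\Big(1-\frac{H-1}{N-k-1}\Big)^2\le\Big(1-\frac1H\Big)\frac{N-k+1}{N-k-1}.
$$

Taking products, we obtain for $j\le N-H$

$$
e^{-4}(1-1/H)^j\le\chi_j\le(1-1/H)^j(1-t_j)^{-2}.
\tag{14}
$$

**Step 2: Distortion at one step.** Let $k\le N-2$ and $\tau_i=t_i/(1-t_i)$. Define

$$
\bar g_k(s)=(1-t_{k+1})^2g_k(s)=\prod_{i\le k}\Big(\frac{1+\tau_i^2s}{1+\tau_i\tau_{i+1}s}\Big)^2 .
$$

Since $(1+\tau_i\tau_{i+1}s)^2\le(1+\tau_i^2s)(1+\tau_{i+1}^2s)$, telescoping gives $(1+\tau_{k+1}^2)^{-1}\le\bar g_k\le1$ on $[0,1]$. Moreover,

$$
-\frac{\bar g_k'(s)}{\bar g_k(s)}=\sum_{i\le k}\frac{2\tau_i(\tau_{i+1}-\tau_i)}{(1+\tau_i^2s)(1+\tau_i\tau_{i+1}s)},
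\qquad
\frac{k(k+1)}{N^2}\le\sum_{i\le k}2\tau_i(\tau_{i+1}-\tau_i)\le\tau_{k+1}^2 .
$$

We have $\|v_k\|=\sqrt{\operatorname{Var}\bar g_k(s)}\,/\,\mathbb E\bar g_k(s)$. Write the variance as half the mean squared difference of two independent copies. The bounds on $\bar g_k$ and its derivative then yield

$$
\frac{\varsigma\,k(k+1)}{N^2(1+\tau_{k+1}^2)^3}
\le\|v_k\|\le\varsigma\,\tau_{k+1}^2(1+\tau_{k+1}^2)
\le\frac{\varsigma\,t_{k+1}^2}{(1-t_{k+1})^4}.
\tag{15}
$$

**Step 3: Lower bound.** Let $\overline W=\sum_{k<N}\gamma_k$. At horizon $N$ the weights are $\nu_k^N=\gamma_k/\overline W$. Because all inner products $\langle v_k,v_l\rangle$ are nonnegative, the norm of a nonnegative combination of the $v_k$ is nondecreasing in each coefficient.

By (11) and (14), $\mu_k\ge\chi_{N-H}/W_{N-H}\ge e^{-4}\theta/\overline W$ for every $k$. Thus $\nu_k\ge e^{-4}\theta\nu_k^N$, and $\beta_H\ge e^{-4}\theta\beta_N$.

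Next, keep only the indices $k,l\ge H-1$ in $\beta_H^2=\sum_{k,l}\nu_k\nu_l\langle v_k,v_l\rangle$. Monotonicity of the inner products, (14), (15) and $\tau_H\le1$ give

$$\beta_H\ge\chi_{H-1}\|v_{H-1}\|\ge e^{-5}\varsigma\varepsilon^2/16 .$$

**Step 4: Upper bound.** For $k<N-H$, (13) gives $\nu_k\le e\chi_k/H$. In this range $1-t_{k+1}\ge\varepsilon$, so $(1-t_{k+1})^{-1}\le1+(k+1)/H$. By (14) and (15),

$$
\sum_{k<N-H}\nu_k\|v_k\|\le\frac{e\,\varsigma\varepsilon^2}{H}\sum_{k\ge0}e^{-k/H}\Big(1+\frac{k+1}H\Big)^8\le C\varsigma\varepsilon^2 .
$$

By (13), each $\gamma_k$ with $k<N-H$ is at most $e^2W_{N-H}/H$. Hence $\overline W\le e^2W_{N-H}/\varepsilon$. For $k\ge N-H$, (11) and (14) now give

$$\nu_k=\frac{\gamma_k\chi_{N-H}}{W_{N-H}}\le e^2\varepsilon^{-3}\theta\,\nu_k^N .$$

The part of $B_H$ with these indices therefore has norm at most $e^2\varepsilon^{-3}\theta\beta_N$. Adding the two parts proves the upper bound.

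**Step 5: Cutoff.** As $H\to\infty$, we have $\log\theta=-(1+o(1))(1/\varepsilon-1)$.

If $\limsup\varepsilon\log\beta_N<1$, then $\varepsilon\to0$ and $\varepsilon^{-3}\theta\beta_N\to0$. Since $\varsigma\le1$, it follows that $\beta_H\to0$. If $\liminf\varepsilon\log\beta_N>1$, then $\theta\beta_N\to\infty$, so $\beta_H\to\infty$. Lemma 1 converts these limits into the stated total variation limits. ∎

### B.6 Proof of Corollary 2

The vector $a$ is $\sqrt d$ times a coordinate vector. Since $\Sigma$ is circulant, $a^\top\varphi(\Sigma)a=\operatorname{tr}\varphi(\Sigma)$ for every function $\varphi$. Also,

$$1\le\operatorname{tr}\Sigma\le4,\qquad\log d\le\operatorname{tr}\Sigma^{1/2}\le C\log d .$$

Cauchy–Schwarz in (9) gives $F_k^2\preceq S_{t_{k+1}}S_{t_k}^{-1}$, so $T^2\preceq\Sigma$. On the eigenvalue $s=1$ we have $f_k(1)\ge1-\Delta t$, so $T$ has an eigenvalue at least $(1-1/N)^N\ge1/4$. Consequently,

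$$\tfrac1{16}\le\|Ta\|^2\le4,\qquad\|T^2a\|\ge\tfrac1{16},\qquad|\bar c|\le4|c| .$$

**Item 1.** The upper bound follows from (2), since $\mathbb E(c-a^\top y_0)^2\le c^2+4$. The law $P_0$ is centered, while $P^\star$ has mean $c\,T^2a/\|Ta\|^2$. This mean has norm at least $|c|/64$, which gives the lower bound.

**Item 2.** By the triangle inequality, the output law is at distance at least $|c|/128$ from $P_0$. Theorem 1 then gives

$$(c/128)^2\le\mathbb E\|x_N-y_0\|^2\le e^8\,\mathbb E\,\mathcal E(u).$$

**Item 3.** This is Corollary 1 with $m=1$ and $|\bar c|\le4|c|$.

**Item 4.** Fix $d$ large enough that $\kappa/\log d<1/2$. The flow is a linear ODE with smooth coefficients on $[0,1]$, and its solution operator is $S_t^{1/2}$. As $N\to\infty$, the Euler maps converge to it uniformly. Hence $T\to\Sigma^{1/2}$, and (5) gives $\Delta t\sum_kg_k(\Sigma)\to\frac\pi2\Sigma^{-1/2}$. By (10),

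$$
\alpha+B_N=\frac{\sum_kg_k(\Sigma)\alpha}{\sum_k\gamma_k}\longrightarrow\frac{\|\Sigma^{1/2}a\|}{a^\top\Sigma^{1/2}a}\,a,
\qquad
1+\beta_N^2\longrightarrow\frac{d\operatorname{tr}\Sigma}{(\operatorname{tr}\Sigma^{1/2})^2}\asymp\frac{d}{\log^2d}.
$$

In the same limit, $\varepsilon\to\kappa/\log d$ and $\theta\to e\,d^{-1/\kappa}$. Both $\theta\beta_N$ and $\varepsilon^{-3}\theta\beta_N$ therefore converge to $d^{1/2-1/\kappa}$, up to constants and powers of $\log d$.

Now let $d\to\infty$. By Theorem 4, $\limsup_N\beta_H\to0$ if $\kappa<2$, and $\liminf_N\beta_H\to\infty$ if $\kappa>2$. Lemma 1 completes the proof. ∎
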